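# The number of sampling rounds can be undecidable

Claude

*Autonomous unpublished manuscript*

**Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff showed that the finite subsets of $[0,1]$ are learnable in the 'estimating the maximum' model exactly when the continuum is smaller than $\aleph_\omega$. Their learner fixes its sample size in advance. We ask what happens when it may return for more data. Under the generalized continuum hypothesis, $r$ rounds of sampling suffice exactly for domains smaller than $\aleph_{\omega\cdot r}$. Unlike the one-round case, this characterization cannot be proved from the standard axioms. For every value of the continuum below $\aleph_{\omega^2}$, we determine all consistent values of the number of rounds. In particular, two-round learnability remains undecidable after the size of every power set has been specified. The main tool is a forcing construction based on compressing infinite samples.**

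In the estimating the maximum (EMX) problem for finite sets, a learner sees i.i.d. samples from an unknown finitely supported distribution on a set $X$. It must output a finite set of large probability. Ben-David et al. [1] proved that this is possible if and only if $|X|<\aleph_\omega$. For $X=[0,1]$ the question is therefore independent of the ZFC axioms. It becomes decidable once the value of the continuum is given.

We keep their domain, their family of sets and their distributions. We only allow the sample to be collected in rounds, and ask how many rounds are needed.

## Standard sampling models

Sampling in stages is a classical response to impossibility results. No sample of fixed size gives a confidence interval of prescribed width for a normal mean when the variance is unknown. Stein [2] showed that two stages suffice: a pilot sample determines the size of the main sample.

The independence results for EMX and its relatives [1,3,4] concern samples of fixed size. So do the analyses of Hart [5] and Pestov [6], which show that the learners in ref. [1] cannot be measurable. As in ref. [1], our learners are arbitrary functions.

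With no bound on the number of rounds, the undecidability disappears. We will see that ZFC provides, on every domain, a successful learner that stops on every input sequence. The interesting case is a bounded number of rounds.

## Independence of the number of rounds

Let $\rho(X)$ be the least number of rounds in which the finite subsets of $X$ can be learned to any prescribed accuracy. Every possible value of the continuum between $\aleph_\omega$ and $\aleph_{\omega^2}$ has the form considered in our main result.

**Theorem.** *Let $r\ge2$ and $k\ge1$ be integers, and let $\lambda=\aleph_{\omega\cdot(r-1)+k}$.*

- *ZFC proves that if $2^{\aleph_0}=\lambda$ then $2\le\rho([0,1])\le r$.*
- *If ZFC is consistent, then for every $s\in\{2,\dots,r\}$ it has a model in which $2^{\aleph_0}=\lambda$ and $\rho([0,1])=s$.*

*When $k\ge2$, all these models satisfy $2^\kappa=\max(\lambda,\kappa^+)$ for every infinite cardinal $\kappa$.*

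For example, suppose the continuum is $\aleph_{\omega\cdot2+2}$. Then three rounds suffice and one round does not. Whether two suffice is undecidable, even given the entire function $\kappa\mapsto2^\kappa$ above.

The closest earlier work is in set theory. Hart [5] observed that the compression theorem of ref. [1] is a form of Kuratowski's characterization of the cardinals $\aleph_k$ [7]. Shelah [8] introduced a rank that continues such phenomena past $\aleph_\omega$, and placed its thresholds between the aleph and beth hierarchies. Theorem 1 below is a statistical counterpart of those bounds. The main work here is Theorem 2, which makes rounds unnecessary without changing any cardinality.

Its proof borrows three ideas. Promises that freeze intersections at many cardinals simultaneously come from Baumgartner [9]. Shrinking a set mapping by forcing from the top down comes from Komjáth and Shelah [10], who cross finitely many cardinals. The amalgamation of isomorphic families of sets is modelled on Koszmider's semimorasses [11].

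## Rounds and compression

One sample point can pass from a domain to a proper initial segment of it. A round contains boundedly many points, so it naturally descends finitely many alephs. This explains the threshold $\aleph_{\omega\cdot r}$.

To beat this threshold, we force a colouring of pairs by integers. The colours seen in a pilot sample tell the learner how many points it will need to cross several limit cardinals in the next round. The difficulty is to add the colouring without collapsing cardinals. For this we use an infinite version of the game in ref. [1].

**The infinite superset reconstruction game.** *Fix a family of sets $\mathcal C$. Alice receives a possibly infinite subset $B$ of a member of $\mathcal C$. She sends Bob an integer and finitely many points of $B$. Bob must name a member of $\mathcal C$ containing $B$.*

Formally, a family *covers* $B$ if a single member of it contains $B$. We call $\mathcal C$ *compressible* if there is a reconstruction function $\eta$, from finite sets to countable subfamilies of $\mathcal C$, such that every $B$ covered by $\mathcal C$ is covered by $\eta(a)$ for some finite $a\subseteq B$. A family with one member is compressible. So is the union of two compressible families.

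## Learnability and free sets

We write $\kappa^{+k}$ for the $k$th successor of $\kappa$, and $\kappa^{+\omega}=\sup_k\kappa^{+k}$. Standard facts about forcing and cardinal arithmetic can be found in ref. [12].

**Definition 1 (learning in rounds).** *An $r$-round learner $G$ draws $r$ finite batches of fresh i.i.d. samples. The size of each batch is a function of the earlier batches. It then outputs a finite set $O\subseteq X$. Its error is $\operatorname{err}(G,P)=\mathbb E[1-P(O)]$. We write $\rho(X)\le r$ if for every $\epsilon>0$ some $r$-round learner has error at most $\epsilon$ for every finitely supported $P$.*

A zero-round learner is a fixed finite set. By Markov's inequality, $\rho(X)\le1$ means $(\epsilon,\delta)$-EMX learnability for all $\epsilon,\delta>0$.

We say that $X$ *defeats $r$ rounds* if every $r$-round learner has error arbitrarily close to $1$ on uniform distributions over finite subsets of $X$. This also rules out $(1/3,1/3)$-learning.

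**Definition 2 (free sets).** *A set mapping on $X$ assigns to each finite $w\subseteq X$ a set $\Phi(w)\subseteq X$, with $\Phi(\varnothing)=\varnothing$ and $w\subseteq\Phi(w)\subseteq\Phi(w')$ whenever $w\subseteq w'$. A finite set $w$ is free if $x\notin\Phi(w\setminus\{x\})$ for all $x\in w$.*

Subsets of free sets are free. We use the leave-one-out argument, as in ref. [3]. Draw $x_1,\dots,x_{N+1}$ from $P$, and let $I$ be the set of indices $i$ with $x_i\notin\Phi(\{x_j:j\ne i\})$. The points indexed by $I$ are distinct and form a free set. By symmetry, $Y=\Phi(\{x_1,\dots,x_N\})$ satisfies

$$\mathbb E\,P(X\setminus Y)=\frac{\mathbb E|I|}{N+1}.\tag{1}$$

Having found $Y$, we can run a learner for $Y$ on fresh samples, replacing points outside $Y$ by a fixed point of $Y$. This adds at most $P(X\setminus Y)$ to its error.

The next lemma is due to Kuratowski [7].

**Lemma 1.** *If $\kappa$ is infinite and $|X|\le\kappa^{+k}$, then $X$ has a set mapping with values of size less than $\kappa$ and no free set of size $k+2$.*

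*Proof.* Well-order $X$ in type at most $\kappa^{+k}$. For $k=0$, put $\Phi(w)=\{y:y\le\max w\}$ for nonempty $w$. For $k>0$, induction gives a mapping $\Phi_x$ on each $X_x=\{y:y<x\}$ with no free set of size $k+1$. Put $\Phi(w)=w\cup\bigcup_{x\in w}\Phi_x(w\cap X_x)$. Removing the maximum $x$ from a $\Phi$-free set leaves a $\Phi_x$-free set. ∎

**Randomization.** In a *randomized* learner, the decision after each possible history (a batch size or an output) is a random variable with countably many values. These variables are jointly independent of the data.

**Lemma 2.** *If $X$ defeats $r$ rounds, then it defeats randomized $r$-round learners. It also defeats $r$ rounds after forcing with the measure algebra that adds any number of random reals.*

*Proof.* We show by induction on $r$ that a randomized learner can be made deterministic while increasing its error by at most $\epsilon$ for all $P$. For $r=0$, take the union of finitely many outputs of total probability at least $1-\epsilon$. For the inductive step, choose $n$ so that the first batch has size at most $n$ with probability at least $1-\epsilon/2$, and always draw $n$ points. For each such sample, consider the randomized continuation that uses the prefix it requested, or outputs $\varnothing$ if it requested too much. Apply the induction hypothesis to it with $\epsilon/2$.

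For a measure algebra, a name for an integer or for a finite subset of $X$ is a random variable with countably many values. A name for an $r$-round learner therefore gives a randomized learner in the ground model. Suppose a condition forces error at most $1-\epsilon$ on all finite uniform distributions. The error on each of these is a Borel function of countably many decisions. Restricting the measure to the condition and normalizing thus gives a randomized learner with the same error bound, a contradiction. ∎

## Rounds and cardinalities

Put $\theta_0=\aleph_0$ and $\theta_{r+1}=(2^{\theta_r})^{+\omega}$.

**Theorem 1.** *For every integer $r\ge0$:*

1. *If $|X|<\aleph_{\omega\cdot r}$ then $\rho(X)\le r$.*
2. *If $|X|\ge\theta_r$ then $X$ defeats $r$ rounds.*
3. *Some set $X$ has $\rho(X)=r+1$.*

Under the generalized continuum hypothesis (GCH) we have $\theta_r=\aleph_{\omega\cdot r}$, so

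$$\rho(X)\le r\iff|X|<\aleph_{\omega\cdot r}.$$

By Lemma 2, this equivalence survives the addition of random reals. Adding $\aleph_{\omega^2+1}$ of them gives a model in which no bounded number of rounds suffices for $[0,1]$.

**Proof of Theorem 1.** Suppose $\kappa$ is infinite, $|X|\le\kappa^{+k}$, and all sets of size less than $\kappa$ are learnable in $r$ rounds. By Lemma 1 and equation (1), one batch of $N$ points finds a set $Y$ with $|Y|<\kappa$ and $\mathbb E P(X\setminus Y)\le(k+1)/(N+1)$. Hence $\rho(X)\le r+1$.

Part 1 follows by induction. Given part 2, part 3 follows by taking $k=0$ and letting $X=\kappa$ be the least cardinal not learnable in $r$ rounds. Transfinite recursion on $|X|$, again with $k=0$, also gives the unrestricted learner promised earlier. It always stops because the cardinality of its domain decreases in every round.

Part 2 uses a standard polarized partition lemma (compare ref. [13]).

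**Lemma 3.** *Let $\theta$ be infinite and let $|X_i|=(2^\theta)^{+i}$ for $1\le i\le M$. Every $f:X_1\times\dots\times X_M\to\mathbb N$ is constant on a product of sets $Y_i\subseteq X_i$ of size $\theta$.*

We prove part 2 by induction. The case $r=0$ is immediate. Let $|X|\ge\theta_{r+1}$, and let $G$ be an $(r+1)$-round learner whose first batch has size $n$. Take $M$ large, and choose disjoint $X_1,\dots,X_M\subseteq X$ as in Lemma 3 with $\theta=\theta_r$.

Define $f(x_1,\dots,x_M)$ as the largest second-batch size that $G$ requests after a first batch consisting of points from $\{x_1,\dots,x_M\}$. If $r=0$, use the largest output size instead. Let $f$ have the constant value $b$ on the product of the sets $Y_i=\{y_i^\xi:\xi<\theta_r\}$.

For finite nonempty $H\subseteq\theta_r$, let $P_H$ be uniform on $\{y_i^\xi:i\le M,\ \xi\in H\}$. With probability at least $1-n^2/M$, the first $n$ samples have distinct lower indices. In that event the bound $b$ applies. If $r=0$, the error is therefore at least $1-n^2/M-b/(M|H|)$, as required.

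If $r\ge1$, define a randomized $r$-round learner $G'$ on $\theta_r$. It converts each sample $\xi$ to $y_i^\xi$, using a fresh uniform index $i$, and simulates $G$. It serves the first two rounds of $G$ with one batch of size $n+b$. If the first $n$ indices are not distinct, it outputs $\varnothing$. Otherwise it outputs all $\xi$ for which some $y_i^\xi$ belongs to the output of $G$. Writing $U_H$ for the uniform distribution on $H$, we get

$$\operatorname{err}(G',U_H)\le\operatorname{err}(G,P_H)+n^2/M.$$

By induction and Lemma 2, the left side is arbitrarily close to $1$ for suitable $H$. Since $M$ was arbitrary, $X$ defeats $r+1$ rounds. ∎

**Proof of Lemma 3.** The case $M=1$ is the pigeonhole principle. For $M>1$, apply induction to $f(\cdot,x)$ for each $x\in X_M$. By Hausdorff's formula, there are at most $((2^\theta)^{+(M-1)})^\theta=(2^\theta)^{+(M-1)}$ possibilities for the resulting sets and constant. So $\theta$ many points $x$ give the same result. ∎

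## Saving rounds with colourings

Fix a colouring $c$ of the unordered pairs from $X$ by natural numbers. A *$(t,L)$-box of colour at most $m$* is a union of $t$ disjoint parts of size $L$, such that $c(x,y)\le m$ whenever $x$ and $y$ lie in different parts.

**Definition 3 (pilot scheme).** *Let $t\ge1$ be an integer and $\nu$ an infinite cardinal. A $(t,\nu)$-pilot scheme on $X$ is a colouring $c$ together with a set mapping $\Phi$ whose values have size at most $\nu$, such that for every $m$ there is an $L$ for which no $(t,L)$-box of colour at most $m$ is free.*

The number $t$ must not depend on $m$, because it determines the size of the pilot sample. A pilot scheme remains one in every cardinal-preserving forcing extension.

**Lemma 4.** *If $X$ has a $(t,\nu)$-pilot scheme and $\rho(\nu)\le r$, then $\rho(X)\le r+1$.*

*Proof.* In the first round, draw $n$ independent pairs and let $m$ be their largest colour, with $c(x,x)=0$. Let $\beta$ be the probability that a fresh pair has colour greater than $m$. By symmetry, $\mathbb E\beta\le1/(n+1)$.

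Condition on $m$, and let $L$ be as in Definition 3. For $t\ge2$, the Erdős–Stone theorem [14] says that a graph on $v$ vertices with no complete $t$-partite subgraph with parts of size $L$ has at most $(1-\frac1{t-1}+o(1))v^2/2$ edges. So there is an $N_0=N_0(m)\ge1$ such that every free set of size $v\ge N_0$ contains at least $v^2/t$ ordered pairs of colour greater than $m$. For $t=1$ this holds vacuously with $N_0=L$.

Put $N=nN_0$. In equation (1), we then have $|I|\le N_0+\sqrt{tW}$, where $W$ counts the ordered pairs $(i,j)$ with $c(x_i,x_j)>m$. The conditional expectation of $W$ is at most $(N+1)^2\beta$. Jensen's inequality and averaging over the first round give

$$\mathbb E P(X\setminus Y)\le\frac1n+\sqrt{\frac{t}{n+1}}.$$

Since $|Y|\le\nu$, we can embed $Y$ in $\nu$ and finish with a fixed $r$-round learner for $\nu$. Its first batch size does not depend on $Y$. That batch can therefore be drawn together with the $N$ points that determine $Y$, for a total of $r+1$ rounds. ∎

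**Theorem 2.** *Let $\nu$ be infinite and $\mu=\nu^{+\omega}$. Assume that $2^\kappa=\kappa^+$ for $\nu\le\kappa\le\mu$, and that $X$ has a $(t,\mu)$-pilot scheme. Then some forcing adds a $(2t,\nu)$-pilot scheme on $X$, preserves all cardinals, and adds no $\nu$-sequences of ordinals. It has size at most $(|X|+\mu)^\mu$ and satisfies the $\mu^{++}$-chain condition.*

We first deduce the main theorem.

**Proof of the main theorem.** The first assertion follows from ref. [1] and Theorem 1.

For the second, start with a model of GCH and let $X=\lambda$. Lemma 1 gives a $(1,\aleph_{\omega\cdot(r-1)})$-pilot scheme. Apply Theorem 2 successively with

$$\nu=\aleph_{\omega\cdot j},\qquad j=r-2,\ r-3,\ \dots,\ s-2.$$

Each step preserves GCH up to and including its $\nu$, which is what the next step requires. We obtain a $(2^{r-s+1},\aleph_{\omega\cdot(s-2)})$-pilot scheme on $X$. Moreover, GCH still holds up to and including $\aleph_{\omega\cdot(s-2)}$. Hence $\theta_{s-1}=\aleph_{\omega\cdot(s-1)}\le\lambda$, and $X$ defeats $s-1$ rounds.

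Now add $\lambda$ random reals. Since $\lambda^{\aleph_0}=\lambda$, the continuum becomes $\lambda=|X|$. By Lemma 2, $X$ still defeats $s-1$ rounds. Theorem 1 gives $\rho(\aleph_{\omega\cdot(s-2)})\le s-1$, so Lemma 4 gives $\rho(X)\le s$. Thus $\rho([0,1])=s$.

If $k\ge2$, then inductively each forcing has size at most $\lambda$, has the $\lambda$-chain condition, and so preserves $\lambda^{<\lambda}=\lambda$ and GCH from $\lambda$ upwards. The final model therefore satisfies $2^\kappa=\max(\lambda,\kappa^+)$. ∎

**Proof of Theorem 2.** Let $(c,\Phi)$ be the given scheme, and put $\kappa_m=\nu^{+m}$. Given a graph $E_m$ on $X$ and a nonempty finite $u\subseteq X$, let $N_m(u)$ be the set of common neighbours of the points of $u$.

**Lemma 5.** *A forcing with the preservation, size and chain-condition properties in Theorem 2 adds graphs $E_0\subseteq E_1\subseteq\cdots$, whose union is the complete graph on $X$, with the following property. For all nonempty finite $u,w\subseteq X$, after possibly interchanging $u$ and $w$,*

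$$|N_m(u)\cap\Phi(w)|\le\kappa_m\quad\text{for every }m.\tag{2}$$

We prove this lemma in the next section. Work in the extension it provides. Let $c'(x,y)$ be the least $m\ge c(x,y)$ with $\{x,y\}\in E_m$.

Consider the triples $(m,u,T)$, with $u,T$ finite and $u$ nonempty, for which $A_{m,u,T}=N_m(u)\cap\Phi(T)$ has size at most $\kappa_m$. Lemma 1 gives a set mapping $\Phi_{m,u,T}$ on this set, with values of size less than $\nu$ and no free set of size $m+2$. Define

$$\Phi'(v)=v\cup\bigcup\Phi_{m,u,T}(v\cap A_{m,u,T}),$$

where the union is over the countably many such triples with $u,T\subseteq v$. Then $\Phi'$ is a set mapping with values of size at most $\nu$.

Given $m$, take $L$ from the original scheme and put $L'=L+(m+2)tL$. Let $v$ be a $(2t,L')$-box of $c'$-colour at most $m$. Split it into two $(t,L')$-boxes $u$ and $w$, named so that (2) holds. Note that $w\subseteq N_m(u)$.

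Each of the $\binom{L'}{L}^t$ sub-boxes of $w$ with parts of size $L$ fails to be $\Phi$-free. It can thus be written as $T\cup\{y\}$ with $y\in\Phi(T)\setminus T$. There are only $t\binom{L'}{L-1}\binom{L'}{L}^{t-1}$ possibilities for $T$. So some $T$ occurs with at least

$$\frac{L'-L+1}{tL}\ge m+2$$

different points $y$. These lie in $A_{m,u,T}$, which has size at most $\kappa_m$ by (2). One of them, $y$, belongs to the image of the others under $\Phi_{m,u,T}$. As $y\notin u\cup T$, we get $y\in\Phi'(v\setminus\{y\})$. Thus $v$ is not free, and $(c',\Phi')$ is a $(2t,\nu)$-pilot scheme. ∎

## Forcing and compression

**Proof of Lemma 5.** Throughout, $u$ and $w$ denote nonempty finite sets. A condition $p$ has four components.

1. A set $D\subseteq X$ of size at most $\mu$ that is closed under $\Phi$.
2. For each $u\subseteq D$, a compressible family $\mathcal C(u)$ of at most $\mu$ subsets of $D$. For all $u,w\subseteq D$, either $\mathcal C(u)$ covers $\Phi(w)$ or $\mathcal C(w)$ covers $\Phi(u)$.
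3. Graphs $E_0\subseteq E_1\subseteq\cdots$ whose union is the complete graph on $D$, where $E_m$ has at most $\kappa_m$ edges.
4. For each $m$, a set $\Pi_m$ of at most $\kappa_m$ pairs $(u,Z)$ with $Z\in\mathcal C(u)$. These are the *promises*.

We call $(E_m,\Pi_m)$ *level $m$*, and indicate the condition by a superscript. Put $q\le p$ if each set $D,\mathcal C(u),E_m,\Pi_m$ of $p$ is contained in its counterpart in $q$, and:

- **(a)** If $u\subseteq D^p$ and $Z\in\mathcal C^q(u)$, then $\mathcal C^p(u)$ covers $Z\cap D^p$.
- **(b)** If $(u,Z)\in\Pi^p_m$, then $N^q_m(u)\cap Z=N^p_m(u)\cap Z$.

This relation is transitive, and there are at most $(|X|+\mu)^\mu$ conditions. Write $q\le_m p$ if $q\le p$ and levels $0,\dots,m$ are unchanged.

**Enlarging the domain.** Let $D'\supseteq D$ be closed under $\Phi$ and have size at most $\mu$. Keep the old families, and put $\mathcal C(u)=\{D'\}$ for each new $u$. Write the set of new pairs as an increasing union of sets of sizes at most $\kappa_0,\kappa_1,\dots$, and add the $m$th set to $E_m$. No promise is broken, since promises concern only pairs inside $D$.

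A generic filter therefore yields increasing graphs whose union is complete on $X$. Given $u$ and $w$, after possibly interchanging them, some condition in the filter has $\Phi(w)\subseteq Z\in\mathcal C(u)$. For each $m$, the conditions containing $(u,Z)$ in $\Pi_m$ are dense below it. Rule (b) then gives (2). It remains to prove the preservation properties and the chain condition.

**Taking limits.** Let $(p_i)$ be a decreasing sequence of limit length that is *continuous*, meaning that each limit term is the componentwise union of its predecessors. We claim that its union is a condition extending every $p_i$, provided the size bounds hold. Only compressibility needs an argument.

Fix $u$, and let $i_0$ be the first stage at which it lies in the domain. Suppose the union of the families $\mathcal C^{p_i}(u)$ covers $B$. Let $i\ge i_0$ be least such that $\mathcal C^{p_i}(u)$ covers $B$. If $i>i_0$, continuity gives $i=h+1$, and (a) gives $B\not\subseteq D^{p_h}$. Thus some point of $B$ enters the domain exactly at stage $i$. Alice sends this point along with her message for $\mathcal C^{p_i}(u)$.

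On receiving a finite set $a$, Bob considers stage $i_0$ and the later stages at which points of $a$ entered the domain. He applies the reconstruction functions of these stages to all subsets of $a$. The result is a countable subfamily covering $B$, which proves the claim.

The size bounds hold for sequences whose length has cardinality at most $\nu$. Hence no $\nu$-sequences of ordinals are added. They also hold for $\le_m$-decreasing sequences whose length has cardinality at most $\kappa_{m+1}$.

**The chain condition.** Consider $\mu^{++}$ conditions. Since $2^\mu=\mu^+$, we may assume that their domains form a $\Delta$-system with root $R$. There are at most $2^\mu$ isomorphism types over $R$. So two of the conditions, $p$ and $q$, admit a bijection $\pi:D^p\to D^q$ that fixes $R$ pointwise and preserves $\Phi$, the families and the graphs.

Let $D$ be the closure of $D^p\cup D^q$ under $\Phi$. For $u\subseteq D^p$, put

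$$\mathcal C(u)=\mathcal C(\pi u)=\mathcal C^p(u)\cup\mathcal C^q(\pi u).$$

For all other $u\subseteq D$, put $\mathcal C(u)=\{D\}$. These families are compressible. If $\mathcal C^p(u)$ covers $\Phi(w)$, the displayed family covers both $\Phi(w)$ and $\Phi(\pi w)$. This gives requirement 2. Rule (a) holds for $p$ because $\pi Z\cap D^p=Z\cap R$ for $Z\subseteq D^p$, and it holds symmetrically for $q$.

Take the unions of the graphs and promises at each level, and distribute the remaining pairs as before. The graphs agree on $R$, so no edge is added inside $D^p$ or inside $D^q$. We have a common extension, proving the $\mu^{++}$-chain condition.

**Preserving the remaining cardinals.** Fix $m$ and write $\kappa=\kappa_m$.

*Claim. For every condition $p$ and every name $\tau$ for an ordinal, some $q\le_m p$ forces $\tau$ into a ground-model set of size at most $\kappa^+$.*

Apply the claim $\kappa^+$ times along a continuous sequence. It follows that every function from $\kappa_{m+1}$ to the ordinals in the extension has its range inside a ground-model set of size $\kappa_{m+1}$. Hence every $\kappa_{m+2}$ is preserved, and so is $\mu$. If $\mu^+$ were collapsed, its cofinality would become less than the singular cardinal $\mu$, contradicting the same fact. Cardinals up to $\nu^+$ and from $\mu^{++}$ upwards are preserved by the previous two steps. So the claim finishes the proof.

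Suppose the claim fails. We build a continuous $\le_m$-decreasing sequence $(p_i)_{i<\kappa^{++}}$ with $p_0=p$, and conditions $q_i\le p_i$ that force pairwise distinct values of $\tau$. At stage $i$ at most $\kappa^+$ values have been used, so the failure of the claim provides $q_i$.

Let $d_i$ consist of the endpoints of edges of $E_m^{q_i}$, together with the points of every $u$ that occurs in a promise $(u,Z)$ of $q_i$ at a level at most $m$. Put $A_j=\bigcup_{i<j}d_i$. Then $|d_i|\le\kappa$ and $|A_j|\le\kappa^+$. When $p_h$ is constructed, fix a reconstruction function $\eta_u^h$ for each $\mathcal C^{p_h}(u)$.

Obtain $p_{i+1}$ from $q_i$ by resetting levels $0,\dots,m$ to those of $p$, and adding the following promises at level $m+1$:

- **(i)** all promises of $q_i$ at levels at most $m$;
- **(ii)** all $(u,Z)$ with $Z\in\eta_u^h(a)$, where $h\le i$ and $u,a$ are finite subsets of $A_{i+1}\cap D^{p_h}$.

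At most $\kappa^+$ promises are added. So $p_{i+1}$ is a condition, and $p_{i+1}\le_m p_i$. Note that $A_j\subseteq D^{p_j}$.

Let $B_h$ be the set of endpoints of edges of $E^{p_h}_{m+1}$, so $|B_h|\le\kappa^+$. By (b), for $i\ge h$ and $\ell\le m$,

$$(u,Z)\in\Pi^{p_h}_{m+1}\quad\Longrightarrow\quad N_\ell^{q_i}(u)\cap Z\subseteq B_h.\tag{3}$$

Compression now lets us anticipate later promises. Let $j<\kappa^{++}$ have cofinality $\kappa^+$, and let $(u,Z)$ be a promise of $q_j$ at a level at most $m$, with $u\subseteq A_j$. By (a), the family $\mathcal C^{p_j}(u)$ covers $Z\cap A_j$. By continuity, so does $\mathcal C^{p_g}(u)$ for some $g<j$. Thus $Z\cap A_j\subseteq Z'\in\eta_u^g(a)$ for some finite $a\subseteq Z\cap A_j$. By (ii), the promise $(u,Z')$ was added before stage $j$.

There are at most $\kappa$ such promises, and $|d_j|\le\kappa$. So some $h(j)<j$ satisfies $d_j\cap A_j\subseteq A_{h(j)}$ and the following:

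> **(∗)** For every promise $(u,Z)$ of $q_j$ at a level at most $m$ with $u\subseteq A_j$, there is a promise $(u,Z')\in\Pi_{m+1}^{p_{h(j)}}$ with $Z\cap A_j\subseteq Z'$.

By Fodor's lemma, $h(j)$ has a constant value $h$ on a set $S$ of size $\kappa^{++}$. Since $(\kappa^+)^\kappa=\kappa^+$, we can shrink $S$, keeping its size, so that $d_j\cap A_j$ is a fixed set $d$. We can also arrange that for each $\ell\le m$ the graphs $E_\ell^{q_j}$, $j\in S$, agree on $d$. Now $d_i\cap d_j=d$ for distinct $i,j\in S$, so the sets $d_i\setminus d$ are pairwise disjoint. Choose $i\in S$, and then $j>i$ in $S$, such that

$$(d_i\setminus d)\cap B_h=\varnothing,\qquad(d_j\setminus d)\cap B_{i+1}=\varnothing.\tag{4}$$

Obtain $q$ from $p_{j+1}$ by replacing each level $\ell\le m$ with the union of that level of $q_i$ and of $q_j$. This is a condition, since $E_{m+1}^{p_{j+1}}$ contains both $E_m^{q_i}$ and $E_m^{q_j}$. We show that it extends $q_i$ and $q_j$. As $p_{j+1}\le p_{i+1}$, only rule (b) at levels $\ell\le m$ needs checking.

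Suppose a promise $(u,Z)\in\Pi_\ell^{q_j}$ is broken by a new common neighbour $y\in Z$. Some edge $\{x,y\}$ with $x\in u$ belongs to $E_\ell^{q_i}\setminus E_\ell^{q_j}$. Then $x\in d_i\cap d_j=d$. The graphs agree on $d$, so $y\in d_i\setminus d$. In particular, no edge of $E_\ell^{q_j}$ meets $y$. Therefore $y\in N_\ell^{q_i}(u)$ and $u\subseteq d\subseteq A_j$. Since $y\in Z\cap A_j$, statements (∗) and (3) give $y\in B_h$, contradicting (4).

Suppose instead that a promise $(u,Z)\in\Pi_\ell^{q_i}$ is broken by $y$. The same reasoning gives $y\in d_j\setminus d$ and $y\in N_\ell^{q_j}(u)\cap Z$. By (i), this promise belongs to $\Pi_{m+1}^{p_{i+1}}$. So (3) gives $y\in B_{i+1}$, again contradicting (4).

Thus $q_i$ and $q_j$ are compatible, although they force different values of $\tau$. This contradiction proves the claim and the lemma. ∎

## Conclusion

For a sample of fixed size, the learnability of finite sets is a statement about the cardinality of the domain. With a second round this is no longer so. Two models can have the same cardinals and the same sizes of power sets, while $[0,1]$ needs two rounds in one of them and any prescribed larger number in the other.

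Our classification stops at $\aleph_{\omega^2}$. Each application of Theorem 2 doubles the number of parts in a box, so we can apply it only finitely often. We do not determine here whether two rounds can suffice for an arbitrarily large continuum.
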